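# Testing the Rank of Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of deciding whether a sparse matrix $A$ is close to a low rank matrix. Existing testers measure distance as a fraction of all entries, and under this measure every sparse matrix is close to zero. We instead call $A$ $\epsilon$-far from rank $d$ if reaching rank at most $d$ takes at least $\epsilon\cdot\mathrm{nnz}(A)$ changes. An algorithm may query entries and draw random non-zero entries. We call this the "sample model". In the "length model" it also learns $\mathrm{nnz}(A)$ and the number of non-zeros in each sampled row and column. We show:

- Over every field, if $A$ is $\epsilon$-far from rank $d$, then the rows and columns of $O(d/\epsilon)$ random non-zero entries are likely to form a submatrix of rank greater than $d$. This is optimal, and it does not depend on the dimensions or the density of $A$.
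- In the length model, $\Theta(d^2/\epsilon)$ adaptive queries are necessary and sufficient.
- In the sample model, the non-adaptive complexity is $\Theta(d^2/\epsilon^2)$, while an adaptive algorithm based on matrix scaling makes $\tilde O(d^3/\epsilon)$ queries. For constant $d$ adaptivity thus gives a nearly quadratic saving. For dense matrices it saves only logarithmic factors.

The lower bounds are for real matrices and $d\ge2$.

**Keywords:** property testing, sparse matrices, relative error, fill-in, matrix scaling

## 1. INTRODUCTION

Many large data matrices are modeled as a low rank matrix with a few corrupted entries. Before running an expensive recovery procedure, one would like a quick check that the model fits. Property testing provides such a check. Krauthgamer and Sasson [10] showed that $O(d^2/\epsilon^2)$ queries distinguish an $m\times n$ matrix of rank at most $d$ from one that needs $\epsilon mn$ changes to reach that rank. Li, Wang and Woodruff [12] reduced this to $O(d^2/\epsilon)$ adaptive queries. Balcan, Li, Woodruff and Zhang [2] then obtained $\tilde O(d^2/\epsilon)$ without adaptivity.

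Sparse matrices are a main concern of [12]. Compressed row and column storage motivates its row model, and its stable rank experiments use a collection of sparse matrices. Yet its entry guarantee is empty when $A$ has fewer than $\epsilon mn$ non-zeros. If $A$ has $N$ non-zeros, the natural scale for the number of corruptions is $\epsilon N$. At this scale the algorithm of [12] makes $O(d^2mn/(\epsilon N))$ queries. Reading whole rows instead has a cost that grows with their lengths. For $d=1$, Bringmann, Kolev and Woodruff [4] find a near-best approximation of a sparse matrix in sublinear time, but their time bound is at least $m+n$.

Distances relative to the size of the support have been studied for images by Ron and Tsur [14] and for Boolean functions by Chen et al. [6]. We use their form of access. Let $A\ne0$ be a matrix over a field with $N$ non-zeros, let $d\ge1$ and $0<\epsilon\le1/2$, and put
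$$\Delta(A)=\min\{\mathrm{nnz}(A-B):\operatorname{rank}(B)\le d\}.$$
The SparseRank problem is to distinguish $\operatorname{rank}(A)\le d$ from $\Delta(A)\ge\epsilon N$ with probability at least $2/3$. In the second case we call $A$ *$\epsilon$-far*.

In the *sample model*, an algorithm can query any entry, and can draw the position and value of a uniformly random non-zero entry. It is *non-adaptive* if it draws its samples and then makes one batch of queries. The *length* $r_x$ of row $x$, or $c_y$ of column $y$, is its number of non-zeros. In the *length model* the algorithm also knows $N$, and each sample $(x,y)$ comes with $r_x$ and $c_y$. Compressed row and column storage supports all of these operations.

To our knowledge the following questions have not been considered.

1. Can SparseRank be solved at a cost depending only on $d$ and $\epsilon$? Can the cost match the dense bound $O(d^2/\epsilon)$?
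2. Does adaptivity still save only logarithmic factors?

The obstacle is *fill-in*. A low rank matrix may agree with every non-zero of $A$ and also be non-zero in many places where $A$ is zero. Samples never land in these places.

**Our Contributions:** The answer to the first question is yes, and to the second is no. Our algorithms work over every field, and reject only after finding a non-singular $(d+1)\times(d+1)$ submatrix. Our lower bounds hold over $\mathbb R$ for $d\ge2$, and allow two-sided error.

*Results for the Length Model:*

1. $O(d/\epsilon)$ samples and $O(d^2/\epsilon)$ queries suffice (Theorem 1). This removes the factor $mn/N$ from the earlier bound.
2. Both numbers are optimal (Theorems 3 and 4).

*Results for the Sample Model:*

1. The non-adaptive query complexity is $\Theta(d^2/\epsilon^2)$ (Corollary 1 and Theorem 3).
2. With adaptivity, $O(d^3\log^2(d/\epsilon)/\epsilon)$ samples and queries suffice (Theorem 2). This exceeds our lower bound by a factor $O(d\log^2(d/\epsilon))$, a gap which we leave open.

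**Paper Outline:** In Section 2 we prove the bound on $\Delta(A)$ that underlies both algorithms. Section 3 treats the length model and derives the non-adaptive algorithm. Section 4 gives the adaptive algorithm for the sample model. Section 5 contains the lower bounds.

## 2. A BOUND ON THE DISTANCE TO LOW RANK

As in [12], our algorithms grow a non-singular submatrix $A_{I,J}$. It defines the prediction
$$L=A_{\cdot,J}\,A_{I,J}^{-1}\,A_{I,\cdot},$$
with $L=0$ when $I=J=\emptyset$. A *mismatch* is a position with $A_{x,y}\ne L_{x,y}$. To *pivot* on it is to add $x$ to $I$ and $y$ to $J$. By the Schur complement formula, the new submatrix is again non-singular.

For any matrix $L$, let $\mathrm{miss}(L)$ be the number of non-zeros of $A$ at which $L$ differs from $A$. A *fill-in* is a position with $L_{x,y}\ne0=A_{x,y}$. Write $r(X)=\sum_{x\in X}r_x$ and $c(Y)=\sum_{y\in Y}c_y$.

A fill-in with a small product $r_xc_y$ is unlikely to have both its row and its column sampled. The next lemma shows that such fill-in can be discounted. A threshold on this product also appears in the eigenvalue algorithms of [3].

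**LEMMA 1.** *Let $\operatorname{rank}(L)\le d$ and $\theta>0$. For a set $X$ of rows and a set $Y$ of columns, let $\Phi$ be the sum of $\min(1,r_xc_y/\theta)$ over all fill-ins $(x,y)$ with $x\notin X$ and $y\notin Y$. Then*
$$\Delta(A)\le \mathrm{miss}(L)+r(X)+c(Y)+\Phi+2d\theta .$$

PROOF. Zeroing a row or column of $L$ does not increase the rank, creates no fill-in, and raises $\mathrm{miss}(L)$ by at most the length of that row or column. So we may assume $X=Y=\emptyset$.

Call $(x,y)$ *light* if $r_xc_y<\theta$. First zero every row whose light fill-ins lie in columns of total length greater than $\theta$. The total length of these rows is at most the contribution of the light fill-ins to $\Phi$.

For each row $x$, let $K_x$ be the set of columns in which that row of $L$ now has a light non-zero. Then $c(K_x)\le2\theta$. Indeed, the fill-ins contribute at most $\theta$, and there are at most $r_x$ other columns in $K_x$, each of length less than $\theta/r_x$.

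While a light non-zero remains, choose one, $(x_t,y_t)$, with $r_{x_t}$ as small as possible, and zero all columns in $K_{x_t}$. For $s<t$ we have $r_{x_s}\le r_{x_t}$, so $(x_s,y_t)$ is light. Also $y_t\notin K_{x_s}$. Hence $L_{x_s,y_t}$ was zero before the loop began. The chosen positions are thus the diagonal of a non-singular triangular submatrix, and there are at most $d$ of them. The loop therefore costs at most $2d\theta$.

No remaining fill-in is light, so each contributes $1$ to $\Phi$. □

## 3. ALGORITHM FOR SPARSERANK IN THE LENGTH MODEL

Algorithm 1 checks its prediction at the samples, and at a random set of positions where the prediction is non-zero.

> **Algorithm 1** SparseRank in the length model
>
> 1. Let $M=\lceil100(d+1)/\epsilon\rceil$, $\theta=N/M$ and $L=0$. Draw samples $(x_i,y_i)$ for $i\in[M]$.
> 2. Make each pair $(i,j)$ with $i\ne j$ *active* independently with probability $\min(1,\theta/(r_{x_i}c_{y_j}))$.
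> 3. Call $(i,j)$ *violated* if $(x_i,y_j)$ is a mismatch, and either $i=j$, or $(i,j)$ is active and $L_{x_i,y_j}\ne0$.
> 4. While some pair is violated, pivot on the lexicographically first one. Reject at pivot number $d+1$.
> 5. Accept.

**THEOREM 1.** *Algorithm 1 accepts every matrix of rank at most $d$, and accepts an $\epsilon$-far matrix with probability at most $1/5$. It uses $O(d/\epsilon)$ samples and $O(d^2/\epsilon)$ queries in expectation.*

Here and in Theorem 2, the bound can be made worst-case by accepting once the number of queries exceeds ten times the bound on its expectation.

PROOF. The first claim is clear. Maintaining $L$ on the sampled rows and columns takes $2M$ queries per pivot. Each search for a violated pair reads at most one zero of $A$, and otherwise reads only active non-zeros. The expected number of active non-zeros is at most
$$M^2\sum_{A_{x,y}\ne0}\frac{r_xc_y}{N^2}\cdot\frac{\theta}{r_xc_y}=M.$$
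So the expected number of queries is $O(dM)$.

Now let $A$ be $\epsilon$-far. We use a leave-one-out argument in the style of [9], and then extend it to pairs. Order the samples by independent uniform priorities, which does not change the distribution of the run. With $\theta$ held fixed, the algorithm can then be run with extra samples, and all samples are exchangeable. Deleting a sample that occurs in no pivot leaves the list of pivots unchanged.

Let $\omega$ denote all random choices for the original $M$ samples. Say that an extra sample *disturbs* the run if it changes the list of pivots, and let $\delta(\omega)$ be the probability of this. At most $2(d+1)$ samples occur in pivots, so exchangeability gives $\mathbb E\,\delta\le2(d+1)/M$.

Suppose that the run on $\omega$ accepts with prediction $L$. An extra sample at a mismatch disturbs it, so $\mathrm{miss}(L)\le N\delta$. Let $X$ be the set of rows $x$ such that an extra sample, conditioned to lie in row $x$, disturbs with probability greater than $1/2$. Define $Y$ in the same way for columns. Then $r(X),c(Y)\le2N\delta$. By Lemma 1,
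$$\epsilon N\le5N\delta+\Phi+2d\theta.\tag{1}$$

To bound $\Phi$, add two extra samples $e,e'$. Let $\mathcal B$ be the event that all of the following hold:

- the run on $\omega$ accepts;
- neither $e$ nor $e'$ alone disturbs it;
- the pair $(e,e')$ is active, and the row of $e$ and the column of $e'$ meet in a fill-in of $L$.

Given an accepting $\omega$, the two samples and the coin for $(e,e')$ are independent. Summing over the fill-ins outside $X$ and $Y$,
$$\Pr\{\mathcal B\mid\omega\}\ge\sum\frac{r_x}{2N}\cdot\frac{c_y}{2N}\cdot\min\Big(1,\frac{\theta}{r_xc_y}\Big)=\frac{\theta\Phi}{4N^2}.$$

On $\mathcal B$, the run with both extra samples cannot accept with prediction $L$, so at some step it first departs from the run on $\omega$. The pivot at that step involves $e'$, since otherwise $e$ alone would disturb. Likewise it involves $e$. So $(e,e')$ or $(e',e)$ is a pivot, and exchangeability gives $\Pr\{\mathcal B\}\le2(d+1)/M^2$. It follows that $\mathbb E[\Phi\cdot\mathbf 1_{\rm accept}]\le8(d+1)\theta$.

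Taking the expectation of (1) over accepting runs,
$$\epsilon N\Pr\{\text{accept}\}\le\big(10(d+1)+8(d+1)+2d\big)\theta\le\epsilon N/5.\qquad\square$$

The algorithm never leaves the sampled rows and columns. This gives a statement in which lengths play no role.

**COROLLARY 1.** *Let $A$ be $\epsilon$-far, and let $(x_i,y_i)$ be $\lceil100(d+1)/\epsilon\rceil$ independent random non-zero entries. With probability at least $4/5$, the matrix $(A_{x_i,y_j})_{i,j}$ has rank greater than $d$. Hence $O(d^2/\epsilon^2)$ non-adaptive queries suffice in the sample model.*

## 4. ADAPTIVE ALGORITHM IN THE SAMPLE MODEL

Without lengths we cannot choose the active pairs. We estimate the lengths by scaling the predicted support of the sample to a doubly stochastic matrix. This cannot compare columns in different blocks of a block diagonal matrix. We will see, however, that it does compare almost all columns within each of at most $d$ groups.

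Write $\ell=\ln(M+1)$ and $D=\lceil176d\ell^2\rceil$. Let $M=2h$ be the smallest even integer with $M\ge2\cdot10^5D/\epsilon$, so that $M=O(d\log^2(d/\epsilon)/\epsilon)$. We identify a subset of $[M]^2$ with its $0/1$ matrix and with its bipartite graph. We count only samples and queries in this section.

We use two classical facts.

- If every edge of a non-empty bipartite graph lies in a perfect matching, then its matrix becomes doubly stochastic after a positive scaling of its rows and columns [15].
- An $M\times M$ doubly stochastic matrix has permanent at least $M!/M^M\ge e^{-M}$ [7, 8].

> **Algorithm 2** One search for a mismatch of a prediction $L$ of rank at most $d$
>
> 1. Draw fresh samples $(x_i,y_i)$ for $i\in[M]$, and compute $T=\{(i,j):L_{x_i,y_j}\ne0\}$. If a sample is a mismatch, return it.
> 2. Query the entries of a uniformly random perfect matching of $T$.
> 3. Let $T^*$ be the union of the perfect matchings of $T$. Find $\hat a,\hat b>0$ such that the matrix $\nu$, equal to $\hat a_i\hat b_j$ on $T^*$ and $0$ elsewhere, is doubly stochastic.
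> 4. Give each $i$ an independent exponential time of rate $\hat a_i$. Let $\psi(j)$ be the earliest $i$ with $(i,j)\in T^*$. A *group* is a non-empty set $\psi^{-1}(i)$.
> 5. Draw independent exponentials $\xi_{ij}$ of rate $1$. For each $i\le h$ and each group, sort the members $j>h$ with $(i,j)\in T$ by increasing $\xi_{ij}/\hat b_j$. *List* the first $D+1$ such pairs $(i,j)$, or all of them if there are fewer.
> 6. Query each listed pair independently with probability $1/D$. Return any mismatch seen in Step 2 or here.

We shall prove that if $A$ is $\epsilon$-far, the search succeeds with probability at least $1/5$. If $\mathrm{miss}(L)>\epsilon N/2$, then Step 1 already achieves this. Otherwise, condition on Step 1 finding nothing, and replace $A$ by the matrix obtained by zeroing its mismatches. The samples are then independent uniform non-zeros of the new matrix, and each fill-in for the new matrix is a mismatch for the old one.

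In Lemmas 2–6 the symbols $A,N,r_x,c_y$ refer to the new matrix. It satisfies
$$\mathrm{miss}(L)=0,\qquad\Delta(A)\ge\epsilon N/2.$$
Let $\Gamma=\{(i,j):A_{x_i,y_j}\ne0\}$. It contains the diagonal and is contained in $T$. Our goal is to query a pair in $T\setminus\Gamma$.

### 4.1 Estimating Column Lengths

Let $b_j=1/c_{y_j}$. Let $w$ be the matrix equal to $a_ib_j$ on $\Gamma$ and $0$ elsewhere, where $a_i$ is chosen so that row $i$ sums to $1$. We compare the unknown $w$ with the known $\nu$ through their permanents.

**LEMMA 2.** *With probability at least $9/10$, $\operatorname{per}w\ge e^{-M}/10$.*

PROOF. Shuffling $y_1,\dots,y_M$ uniformly does not change $\operatorname{per}w=\operatorname{per}\Gamma\cdot\prod_ia_i\prod_jb_j$. After the shuffle, a given pair of sequences $(x_i),(y_j)$ has probability $\operatorname{per}\Gamma/(M!\,N^M)$. For fixed $(y_j)$, the sum of $1/a_i=\sum_{j:(i,j)\in\Gamma}b_j$ over all values of $x_i$ is $\sum_jc_{y_j}b_j=M$. Therefore
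$$\mathbb E\frac1{\operatorname{per}w}\le\frac{M^M}{M!\,N^M}\sum_{(y_j)}\prod_jc_{y_j}=\frac{M^M}{M!}\le e^M.$$
Apply Markov's inequality. □

The grouping in Step 4 is a weighted form of min-wise hashing [5].

**LEMMA 3.** *There are at most $d$ groups, and $\Pr\{\psi(j)=i\}=\nu_{ij}$. Moreover, $\sum_i\nu_{i,\sigma(i)}\le d$ for every permutation $\sigma$.*

PROOF. View $T$ as a directed graph on $[M]$, and order its strong components topologically. Then $(L_{x_i,y_j})$ is block triangular, and $T^*$ is the support of its block diagonal part. That part has rank at most $d$. (The same reduction is used in [11].)

List the values $i_1,i_2,\dots$ of $\psi$ in order of time, and choose $j_t$ with $\psi(j_t)=i_t$. Then $(i_t,j_t)\in T^*$, and $(i_s,j_t)\notin T^*$ for $s<t$. This gives a non-singular triangular submatrix, so there are at most $d$ values.

Next, $\Pr\{\psi(j)=i\}$ is proportional to $\hat a_i$ on column $j$ of $T^*$, and so equals $\nu_{ij}$. Finally, $\sum_i\nu_{i,\sigma(i)}$ is the expected number of $i$ with $\psi(\sigma(i))=i$, which is at most $d$. □

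The next bound adapts Radhakrishnan's proof of Brégman's theorem [13]. A related bound for matrices of small non-negative rank is proved in [1].

**LEMMA 4.** *Every non-negative $M\times M$ matrix $B$ with $\operatorname{per}B>0$ satisfies*
$$\ln\operatorname{per}B\le\sum_{i,j}B_{ij}-2M+1+\ell+\ell\max_\sigma\sum_iB_{i,\sigma(i)}.$$

PROOF. Draw $\sigma$ with probability proportional to $\prod_iB_{i,\sigma(i)}$. Independently draw uniform $u_1,\dots,u_M\in[0,1]$, and put $Z_i=\sum_{k:u_k\le u_i}B_{i,\sigma(k)}$.

Suppose that the rows, in decreasing order of $u_i$, each choose an unused column with probability proportional to its entry. This produces $\sigma$ with probability $\prod_i(B_{i,\sigma(i)}/Z_i)$. These probabilities sum to at most $1$, so $\mathbb E[\operatorname{per}B/\prod_iZ_i]\le1$. By Jensen's inequality, $\ln\operatorname{per}B\le\sum_i\mathbb E\ln Z_i$.

Let $R_i$ be the sum of row $i$. Then $\mathbb E[Z_i\mid\sigma,u_i]\le B_{i,\sigma(i)}+u_iR_i$. Apply $\ln Z_i\le\ln z+Z_i/z-1$ with $z=u_i+1/M$. Since $\mathbb E\ln z\le-1+(1+\ell)/M$ and $\mathbb E[1/z]=\ell$, we obtain
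$$\mathbb E[\ln Z_i\mid\sigma]\le R_i-2+(1+\ell)/M+\ell B_{i,\sigma(i)}.$$
Now sum over $i$. □

Call a column $j$ *accurate* if $w_{\psi(j),j}/\nu_{\psi(j),j}\in[1/4,4]$. For two accurate columns in the same group, the values of $\hat b_j/b_j$ differ by a factor of at most $16$.

**LEMMA 5.** *Fix samples with $\operatorname{per}w\ge e^{-M}/10$ and $\operatorname{per}\Gamma\ge\frac12\operatorname{per}T$. With probability at least $1/2$ over Step 4, all but at most $D$ columns are accurate.*

PROOF. Let $H=\sum_{i,j}(\sqrt{\nu_{ij}}-\sqrt{w_{ij}})^2$ and $B_{ij}=\sqrt{\nu_{ij}w_{ij}}$. All perfect matchings of $T$ have the same weight under $\nu$, and all perfect matchings of $\Gamma$ have the same weight under $w$. Hence
$$(\operatorname{per}B)^2=\frac{\operatorname{per}\Gamma}{\operatorname{per}T}\cdot\operatorname{per}\nu\cdot\operatorname{per}w\ge e^{-2M}/20.$$

The entries of $B$ sum to $M-H/2$. Also $B_{ij}\le\nu_{ij}+\sqrt{\nu_{ij}}\,|\sqrt{w_{ij}}-\sqrt{\nu_{ij}}|$. So Lemma 3 and the Cauchy–Schwarz inequality give $\sum_iB_{i,\sigma(i)}\le d+\sqrt{dH}$ for every $\sigma$. By Lemma 4,
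$$H/2\le5/2+2d\ell+\ell\sqrt{dH}\le5/2+2d\ell+d\ell^2+H/4,$$
and thus $H\le22d\ell^2$.

If $w_{ij}/\nu_{ij}\notin[1/4,4]$, then $\nu_{ij}\le4(\sqrt{\nu_{ij}}-\sqrt{w_{ij}})^2$. By Lemma 3, the expected number of inaccurate columns is at most $4H\le D/2$. Apply Markov's inequality. □

### 4.2 Finding a Fill-in

Call $(i,j)\in T\setminus\Gamma$ with $i\le h<j$ a *witness* if
$$\xi_{ij'}/b_{j'}>16\,\xi_{ij}/b_j\quad\text{for every }j'>h\text{ with }(i,j')\in\Gamma.$$

**LEMMA 6.** *With probability at least $0.85$, there are $2D$ witnesses with distinct indices $i$ and distinct indices $j$.*

PROOF. Let $\theta=N/h$. Choose a pointwise maximal function $P\ge0$, supported on the fill-ins with $r_xc_y>0$, subject to the following constraints for all $x$ and $y$:
$$P(x,y)\le\min\Big(1,\frac\theta{r_xc_y}\Big),\qquad\sum_{y'}c_{y'}P(x,y')\le\theta,\qquad\sum_{x'}r_{x'}P(x',y)\le\theta.$$
Let $X$ and $Y$ be the rows and columns whose sum constraints are tight. By maximality, the first constraint is tight at every such fill-in outside $X$ and $Y$. Hence $W=\theta^{-1}\sum r_xc_yP(x,y)$ is at least each of $r(X)$, $c(Y)$ and $\Phi$. Lemma 1 gives $\epsilon N/2\le3W+2d\theta$, so $W\ge\epsilon N/12$.

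Let $\kappa=10^{-3}$. *Mark* a pair with $i\le h<j$ if $1-e^{-\xi_{ij}}\le\kappa P(x_i,y_j)$. The rows $x_i$ with $i\le h$ and the columns $y_j$ with $j>h$ are independent, so the expected number of marked pairs is
$$\mu=\kappa hW/N\ge8D.$$

Condition on $x_i$, $y_j$ and on $(i,j)$ being marked. The expected number of other marked pairs sharing $i$ or $j$ is at most $2\kappa$. Moreover $\xi_{ij}/b_j\le2\kappa\theta/r_{x_i}$. So the expected number of $j'$ that prevent $(i,j)$ from being a witness is at most
$$h\sum_{y:A_{x_i,y}\ne0}\frac{c_y}N\cdot\frac{32\kappa\theta}{r_{x_i}c_y}=32\kappa.$$

Marks of pairs with no common index are independent, so the number of marked pairs has variance at most $(1+2\kappa)\mu$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $0.99$. Discard the marked pairs that share an index with another or are not witnesses. By Markov's inequality, fewer than $\mu/4$ are discarded with probability at least $1-136\kappa$. If both events occur, at least $\mu/4\ge2D$ pairs remain. □

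**THEOREM 2.** *In the sample model, SparseRank can be solved with one-sided error using $O(d^3\log^2(d/\epsilon)/\epsilon)$ samples and queries.*

PROOF. We first finish the analysis of one search. With probability at least $3/4$, the conclusions of Lemmas 2 and 6 both hold. Fix such samples and variables $\xi_{ij}$. If $\operatorname{per}\Gamma<\frac12\operatorname{per}T$, then Step 2 succeeds with probability at least $1/2$. Otherwise, by Lemma 5, with probability at least $1/2$ there are at most $D$ inaccurate columns. In that case at least $D$ of the witnesses have accurate columns.

Let $(i,j)$ be one of them. In the order of Step 5 for row $i$ and the group of $j$, let $j^*$ be the first accurate column. Then $(i,j^*)$ is listed. Since $\xi_{ij^*}/\hat b_{j^*}\le\xi_{ij}/\hat b_j$, accuracy gives $\xi_{ij^*}/b_{j^*}\le16\,\xi_{ij}/b_j$. As $(i,j)$ is a witness, $(i,j^*)\notin\Gamma$.

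So at least $D$ listed pairs are mismatches, and Step 6 finds one with probability at least $1-1/e$. The search succeeds with probability at least $\frac34\cdot\frac12(1-1/e)>\frac15$.

The tester starts from $L=0$ and runs up to $50(d+1)$ searches. It pivots after each success and rejects at pivot number $d+1$. If the searches run out, it accepts. For an $\epsilon$-far matrix the expected number of searches needed is at most $5(d+1)$, so it rejects with probability at least $9/10$. Steps 1 and 2 make at most $2dM+M$ queries. By Lemma 3, Step 6 makes at most $hd(D+1)/D\le dM$ queries in expectation. The total is $O(d^2M)$. □

## 5. LOWER BOUNDS FOR SPARSERANK

In this section the field is $\mathbb R$, $d\ge2$ and $\epsilon\le1/10$. We consider algorithms whose numbers of samples and queries are bounded in terms of $d$ and $\epsilon$, and we take the dimensions large.

Our far instances are tiny perturbations of low rank matrices. By a dimension count [16], a random $p\times q$ matrix with a density, where $p,q\ge d$, almost surely has $\Delta\ge(p-d)(q-d)$.

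**LEMMA 7.** *Let $Z,G$ be independent random matrices of a fixed size. Let $\mathcal S$ be a family of sets of positions, closed under taking subsets, such that $Z_S$ has a density for every $S\in\mathcal S$. Stop an algorithm just before its set of queries leaves $\mathcal S$. As $\eta\to0$, the total variation distance between its transcripts on $Z$ and on $Z+\eta G$ tends to $0$, uniformly over algorithms.*

PROOF. Fix the algorithm's coins. The entries in $S$ determine whether the run ends with query set $S$, and if so they determine the transcript. So the distance is at most $\sum_{S\in\mathcal S}d_{TV}(Z_S,Z_S+\eta G_S)$. Each term tends to $0$, because translation is continuous in $L^1$. □

By dominated convergence, we may also apply Lemma 7 after conditioning on side information.

Given $k$ and a set of positions, call a row *long* if it contains more than $k$ of the positions. Call the set *thin* if at most $k$ rows are long. A similar split by degree is used in [2].

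**LEMMA 8.** *If $U,V$ are independent standard Gaussian matrices with $k$ columns and $S$ is thin, then $(UV^T)_S$ has a density.*

PROOF. Fix the rows of $U$ indexed by long rows. They are linearly independent, so the randomness of $V$ gives a density to the entries of $S$ in long rows. Now also fix $V$. Any $k$ of its rows are linearly independent, so the other rows of $U$ give a conditional density to the remaining entries. □

### 5.1 Samples and Non-adaptive Queries

**THEOREM 3.** *In either model, SparseRank requires $\Omega(d/\epsilon)$ samples. In the sample model, a non-adaptive algorithm requires $\Omega(d^2/\epsilon^2)$ queries, however many samples it draws.*

PROOF. Let $k=d-1$ and $\rho=2\epsilon$. Let $A_2=UV^T$ be a $\lceil\rho t\rceil\times t$ matrix as in Lemma 8. Let $A_1$ be a $t\times t$ matrix with constant rows, whose $t$ values are independent and distributed like an entry of $A_2$. Pad the block diagonal matrix $A_1\oplus A_2$ with zeros to size $n\times n$, and permute its rows and columns at random. The result has rank at most $d$.

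For the far instance, replace $A_2$ by $A_2+\eta G$, where $G$ is standard Gaussian. For large $t$ we then have $\Delta\ge(\rho t-d)(t-d)\ge\epsilon N$ almost surely. We take $t$ large, then $n$ large, and then $\eta$ small.

The two instances have the same support. Condition on the permutations, on $A_1$ and on the positions of the samples, and regard the sampled values as queries. By Lemmas 7 and 8, the algorithm's distinguishing advantage is at most $\pi+o(1)$, where $\pi$ is the probability that, on the low rank instance, the set it reads in $A_2$ is not thin. So a correct algorithm has $\pi\ge1/3-o(1)$.

With probability $1-o(1)$, every query that uses an unsampled row or column falls in the padding. A set that is not thin then requires more than $k$ samples in $A_2$. With $s$ samples, this gives $\pi\le\rho s/k+o(1)$, which proves the first claim.

With probability $1-o(1)$, the samples also lie in distinct rows and columns. In that case their positions and values carry no information about which block contains each sample. A non-adaptive query $(x_i,y_j)$ with $i\ne j$ therefore falls in $A_2$ with probability at most $\rho^2+o(1)$. A set that is not thin needs more than $k^2$ such queries. With $Q$ queries, this gives $\pi\le\rho^2Q/k^2+o(1)$. □

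### 5.2 Adaptive Queries

**THEOREM 4.** *In either model, SparseRank requires $\Omega(d^2/\epsilon)$ samples and queries in total.*

PROOF. Let $k=\lfloor d/2\rfloor$ and $\rho=2\epsilon$. Make each of $t$ rows *special* independently with probability $\rho$, and let $\Pi$ be the diagonal indicator matrix of the special rows. With independent standard Gaussian $t\times k$ matrices $U,V,U',V'$, put
$$Z=UV^T+\zeta\,\Pi U'V'^T.$$
Then $\operatorname{rank}(Z)\le d$, while $Z+\eta\Pi G$, with $G$ standard Gaussian, is $\epsilon$-far with probability $1-o(1)$. We take $t$ large, then $\zeta$ small, and then $\eta$ small. All entries are non-zero, so lengths give no information and a sample is just a random query. Suppose the algorithm makes $Q$ queries in all.

Consider its run on $Z$, and fix a row $x$. Given $V$, $V'$ and the other rows, any $k$ entries in row $x$ of $UV^T$ have a density. By Lemma 7, making $x$ special changes the probability that $x$ becomes long by $o(1)$ as $\zeta\to0$. At most $Q/k$ rows become long, so the expected number of long special rows is at most $\rho Q/k+o(1)$. The queries in special rows therefore form a thin set, except with probability at most $\rho Q/k^2+o(1)$.

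Now condition on $\Pi$, $V$ and the non-special rows. A thin set in the special rows has a density, by the argument of Lemma 8 with $V'$ used for the long rows and $U$ for the others. By Lemma 7, the distinguishing advantage is at most $\rho Q/k^2+o(1)$. Hence $Q=\Omega(d^2/\epsilon)$. □
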